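\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Yule's ``nonsense correlation'' for arbitrary random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A century ago, Yule asked for the distribution of the empirical correlation $\rho_n$ of two independent random walks. For centered steps of finite variance, $\rho_n$ converges to the empirical correlation $\rho$ of two Wiener processes, whose moments and density are now known. We take up the question with no moment assumptions. For two walks with a common step law, we prove that $\rho_n$ converges to $\rho$ if and only if the steps are centered and in the domain of attraction of the normal law. The reason is that, among all L\'evy processes, Brownian motion is strictly the least likely to produce a correlation close to $\pm1$. We then determine all the other limits: the correlation matrices of $d$ walks converge for every $d$ if and only if the walk has a strictly stable scaling limit or its steps have balanced, slowly varying tails. We also show that no choice of steps removes the phenomenon. Provided the samples are not constant, $E\rho_n^2\ge1/64$ for any two walks, and $P(\rho_n\ge1-\eps)\ge e^{-C/\sqrt\eps}$ for a common step law. Here $C$ is an absolute constant, and the power of $\eps$ is optimal.
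\end{abstract}

\section{Introduction}

How strongly correlated do two independent random walks $S$ and $S'$ appear to be? Yule \cite{yule} found by experiment that
\[
\rho_n=\frac{\sum_{i=1}^n(S_i-\bar S)(S'_i-\bar S')}{\sqrt{\sum_{i=1}^n(S_i-\bar S)^2}\sqrt{\sum_{i=1}^n(S'_i-\bar S')^2}}
\]
is often far from zero. Phillips \cite{phil} showed that, when both walks satisfy Donsker's theorem, $\rho_n$ converges in law to the empirical correlation $\rho$ of two independent Wiener processes.

Much is now known about this limit. Ernst, Shepp and Wyner \cite{esw} found its variance, $0.240522$. Ernst, Rogers and Zhou \cite{erz} computed its higher moments, approximated its density, and compared it with the laws produced by other Gaussian processes. Pillai \cite{pillai} recently derived the exact density and its asymptotics at $\pm1$. Gaussian walks of finite length are treated in \cite{ehv}, and rank correlations of finite-variance walks in \cite{xz}. For steps attracted to a stable law, Tsay \cite{tsay} showed that spurious regression persists.

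Each of these works begins with a Gaussian model or an invariance principle. But the problem posed in \cite{erz} makes sense for any random walk, since $\rho_n$ is bounded and needs no norming constants. Three questions arise.
\begin{enumerate}[(i)]
\item For exactly which walks is the law computed in \cite{erz} the limit of $\rho_n$?
\item What other limits are possible, and for which walks?
\item Is there a walk for which nonsense correlation disappears?
\end{enumerate}
For Student's statistic, the analogues of (i) and (ii) were raised by Logan, Mallows, Rice and Shepp \cite{lmrs}. They were answered by Gin\'e, G\"otze and Mason \cite{ggm} and by Chistyakov and G\"otze \cite{cg}, whose theorems are the models for ours. Our proofs take a different route, because $\rho_n$ is not a symmetric function of the steps. It records only the angle between two paths.

We need a little notation. For $f,g\in L^2[0,1]$, with averages $\bar f,\bar g$, put
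\begin{equation}\label{norm}
\ip fg=\int_0^1(f-\bar f)(g-\bar g)\,dt,\qquad \|f\|^2=\ip ff=\iint_{s<t}(f(t)-f(s))^2\,ds\,dt .
\end{equation}
Functions modulo constants form a Hilbert space $H$. Let $\rho(f,g)=\ip fg/(\|f\|\|g\|)$, with $0/0=0$ throughout. For non-constant $f$ and $g$,
\begin{equation}\label{angle}
1-\rho(f,g)=\frac12\Bigl\|\frac f{\|f\|}-\frac g{\|g\|}\Bigr\|^2\le\frac{2\|f-g\|^2}{\|f\|^2}.
\end{equation}
The steps $\xi_1,\xi_2,\dots$ are independent copies of a variable $\xi$ with $P(\xi\ne0)>0$. We put $S_0=0$ and
\[
X_n(t)=S_{\lfloor nt\rfloor},\qquad x_n=X_n/\|X_n\|,\qquad h_u=\one_{[u,1]} .
\]
Except in Theorem \ref{var}, a prime on a process denotes an independent copy. Shifting the index by one does not change the law of $\rho_n$, so we take $\rho_n=\rho(X_n,X_n')$. Likewise $\rho=\rho(W,W')$ for a Wiener process $W$. We write $D$ for the Skorokhod space on $[0,1]$, and $\Rightarrow$ for convergence in law.

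Our results, with the most important first, are as follows.
\begin{enumerate}
\item Theorem \ref{doa} answers (i) for a common step law: $\rho_n\Rightarrow\rho$ if and only if $\xi$ is centered and in the domain of attraction of the normal law. It rests on an extremal property of Brownian motion among L\'evy processes, Theorem \ref{levy}.
\item Theorem \ref{class} answers (ii) for the correlation matrices of any number of walks. It rests on Theorem \ref{rigid}, which shows that the angles between independent copies of a path determine the law of its normalized jump sizes.
\item Theorems \ref{var} and \ref{tail} answer (iii) in the negative, with bounds that hold at finite $n$ and do not depend on the step law.
\end{enumerate}

\section{Limit points of a normalized random walk}\label{sec:lim}

Let $\tau(y)=\max(-1,\min(y,1))$ and fix $\lambda\ge1$. The function
\[
b\mapsto E\tau(\xi/b)^2+|E\tau(\xi/b)|
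\]
is continuous, is bounded away from zero on bounded subsets of $(0,\infty)$, and vanishes at infinity. For large $n$ we may therefore choose $b_n$ at which it equals $\lambda/n$, and then $b_n\to\infty$. Put
\[
\nu_n(dy)=n\tau(y)^2P(\xi/b_n\in dy),\qquad\gamma_n=nE\tau(\xi/b_n).
\]
Since $\nu_n(\R)+|\gamma_n|=\lambda$, every sequence of integers has a subsequence along which $\gamma_n\to\gamma$ and $\nu_n\to\nu$ weakly on $[-\infty,\infty]$. We call $(\nu,\gamma)$ a \emph{limit pair}. It satisfies
\begin{equation}\label{mass}
\nu([-\infty,\infty])+|\gamma|=\lambda .
\end{equation}
Let $\kappa=\nu\{-\infty,\infty\}$. Let $L$ be the L\'evy process with Gaussian variance $\nu\{0\}$, L\'evy measure $\Pi=\tau^{-2}\nu$ on $\R\setminus\{0\}$, and drift $\gamma-\nu\{\infty\}+\nu\{-\infty\}$ relative to the truncation $\tau$.

If $r_n\to\infty$ slowly enough, the restriction of $\nu_n$ to $[-r_n,r_n]$ converges weakly on $\R$ to $\nu|_\R$. Call a step \emph{giant} if its modulus exceeds $r_nb_n$. The classical convergence criterion for triangular arrays, in its functional form \cite[Chapters 15 and 16]{kall}, gives the following description along the subsequence.
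\begin{quote}
(D)\quad The number of giant steps among the first $n$ converges in law to Poisson$(\kappa)$. Given the giant steps, the path formed by the other steps, divided by $b_n$, converges in law in $D$ to $L$.
\end{quote}

A \emph{step process} is a sum $\sum_{i\le N}a_ih_{U_i}$, where $1\le N<\infty$, the $a_i$ are non-zero, and the $U_i$ are independent uniform variables, independent of $(N,a_1,\dots,a_N)$. Call a process \emph{admissible} if its law is a mixture of the law of a step process and the law of one almost surely non-constant L\'evy process. Either weight may be zero.

\begin{proposition}\label{compact}
Every sequence of integers tending to infinity has a subsequence along which $x_n\Rightarrow X/\|X\|$ in $D$, for some admissible $X$.
\end{proposition}

\begin{proof}
Take a limit pair. When there is a giant step, (D) shows that the non-giant steps are negligible after normalization. The giant steps, divided by their largest modulus, form a tight finite family. Their positions are uniform and independent of their values. So on this event we obtain a step process along a further subsequence.

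When there is no giant step, $X_n/b_n\Rightarrow L$. If $L$ is almost surely non-constant, we are done.

Otherwise $L$ is a compound Poisson process of some rate $r\ge0$, and it is a step process when conditioned to have a jump. By \eqref{mass}, $\lambda\le2(\kappa+r)$. The one event not yet accounted for therefore has limiting probability $e^{-\kappa-r}\le e^{-\lambda/2}$.

Carry this out for $\lambda=1,2,\dots$ along nested subsequences. If the last case always occurs, then $(x_n)$ is tight along the diagonal sequence. Each of its limit laws is a limit in total variation of laws of normalized step processes, and is therefore such a law itself.
\end{proof}

\begin{remark}\label{list}
The jumps of an admissible process can be listed as $(a_i,U_i)_{i\le N}$, with $0\le N\le\infty$ and $|a_1|\ge|a_2|\ge\cdots$, ties being broken at random. The times $U_i$ are independent, uniform, and independent of $N$ and the sizes. Given $N\ge i$, the time $U_i$ is independent of $(a_i,\,X-a_ih_{U_i})$.
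\end{remark}

\section{Distribution-free bounds for $\rho_n$}

We begin with question (iii).

\begin{theorem}\label{var}
For any two independent random walks, possibly with different step laws, and any $n\ge3$,
\[
E\rho_n^2\ge\tfrac1{64}\,P(\|X_n\|>0)\,P(\|X_n'\|>0).
\]
\end{theorem}

\begin{proof}
(i) Let $m=n-1$, $S=S_m$, $V^2=\sum_{i\le m}\xi_i^2$ and $\ell=\sum_{i\le m}h_{i/n}$. In $H$ we have $X_n=\sum_{i\le m}\xi_ih_{i/n}$, and
\[
\sum_{i\le m}\|h_{i/n}\|^2=\frac{n^2-1}{6n},\qquad\|\ell\|^2=\frac{n^2-1}{12}.
\]
Let $\mathcal G$ be generated by the unordered steps $\xi_1,\dots,\xi_m$. Averaging over their order gives
\[
E[X_n\mid\mathcal G]=\frac Sm\,\ell,\qquad
E[\|X_n\|^2\mid\mathcal G]=\frac{n+1}{12n}(S^2+V^2)\le\frac{\|\ell\|^2}{m^2}(S^2+V^2).
\]
Put $w=S/(S^2+V^2)$ and $\theta=E[wS]$. For $f\in H$, the Cauchy--Schwarz inequality yields
\[
\frac{\theta^2\ip f\ell^2}{m^2}=\bigl(E[w\ip f{X_n}]\bigr)^2\le E\ip f{x_n}^2\cdot\frac{\theta\|\ell\|^2}{m^2}.
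\]
Thus $E\ip f{x_n}^2\ge\theta\ip f\ell^2/\|\ell\|^2$. Apply this to the first walk with $f=x_n'$, and then to the second with $f=\ell$. We obtain $E\rho_n^2\ge\theta\theta'$, where $\theta'$ is the constant of the second walk.

\smallskip\noindent
(ii) To bound $\theta$, draw $2m$ independent steps $\eta_i,\zeta_i$ and choose $\xi_i$ from $\{\eta_i,\zeta_i\}$ by a fair coin. Put
\[
\mu=\tfrac12\sum(\eta_i+\zeta_i),\qquad A=\tfrac14\sum(\eta_i-\zeta_i)^2,\qquad B=\sum(\eta_i^2+\zeta_i^2)\ge2A .
\]
Let $E_c$ denote the average over the coins. Then $E_cS^2=\mu^2+A$ and $E_cV^2=B/2$. Szarek's inequality \cite{szarek} states that $(E|R|)^2\ge\frac12ER^2$ for every Rademacher sum $R$. It applies to $S$, since multiplying $\mu$ by a further random sign does not change the law of $|S|$. Hence
\[
E_c\frac{S^2}{S^2+V^2}\ge\frac{(E_c|S|)^2}{E_c(S^2+V^2)}\ge\frac{\mu^2+A}{2(\mu^2+B)}.
\]
Given the unordered $2m$ values, $\mu$ and $B$ are fixed, and $A$ has mean
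\[
\frac B4+\frac{B-4\mu^2}{4(2m-1)}\ge\frac B4-\frac{\mu^2}3 .
\]
So $\theta\ge\frac18P(B>0)\ge\frac18P(\|X_n\|>0)$.
\end{proof}

When the step laws agree, much more is true.

\begin{theorem}\label{tail}
There is an absolute constant $C$ such that, for every common step law, every $n\ge16$ with $nP(\xi\ne0)\ge1$, and every $\eps\in(0,1]$,
\[
P(\rho_n\ge1-\eps)\ge e^{-C/\sqrt\eps}.
\]
\end{theorem}

The idea is that any walk is nearly monotone with reasonable probability, and that there are few monotone functions. We use three known results.
\begin{enumerate}
\item Harris's inequality \cite{harris}: increasing events of independent real variables are positively correlated.
\item Montgomery-Smith's inequality \cite{ms}: for independent, identically distributed steps, $P(\max_{j\le m}|S_j|>t)\le9P(|S_m|>t/30)$.
\item The entropy bound of Birman and Solomjak \cite[Theorem 2.7.5]{vw}: the nondecreasing functions from $[0,1]$ to $[0,1]$ can be covered by $e^{K/\delta}$ balls of radius $\delta$ in $L^2$, where $K$ is an absolute constant.
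\end{enumerate}

\begin{proof}
(i) Let $N\ge2000$ be an integer, and put $m=\lceil n/N\rceil$ and $k=\lceil n/(4m)\rceil$. Then
\[
n/4\le km\le3n/8,\qquad4k\le2N,\qquad k\ge N/8\ \text{ if }m\ge2 .
\]
Divide the first $4km$ steps into $4k$ blocks of length $m$. Let $a$ be a median of $\max_{j\le m}|S_j|$. Call a block \emph{good} if its sum is at least $a/30$ and every run of consecutive steps within it has sum at least $-2a$. Both events are increasing, and the second has probability at least $1/2$.

We are free to replace $\xi$ by $-\xi$ in both walks. If $a>0$, Montgomery-Smith's inequality lets us assume $P(S_m\ge a/30)\ge1/36$. A block is then good with probability at least $1/72$, by Harris's inequality. If $a=0$, a block is good with probability at least $1/2$, and we choose the sign so that $P(\xi>0)\ge1/(2n)$. The increasing event that some step is positive then has probability at least $1/3$.

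Let $T_1,\dots,T_4$ be the sums over the four successive groups of $k$ blocks. Let $\mathcal E$ be the event that all blocks are good and $T:=T_2=\max_iT_i>0$. The groups are exchangeable, so in both cases
\[
P(\mathcal E)\ge72^{-2N}/12 .
\]

\smallskip\noindent
(ii) Put $\delta=2a$ if $m\ge2$, and $\delta=0$ if $m=1$. On $\mathcal E$, a run inside one block has sum at least $-\delta$, so any run has sum at least $-2\delta$. Since $T\ge ka/30$, we have $\delta\le480T/N\le T/4$.

For $s\le1/4$ and $t\ge3/4$, it follows that $X_n(t)-X_n(s)\ge T-2\delta\ge T/2$. So $\|X_n\|\ge T/8$ by \eqref{norm}. The running maximum of $X_n$ lies within $2\delta$ of $X_n$ and takes values in $[0,4T+2\delta]$. Thus, on $\mathcal E$, the path $x_n$ is uniformly within $7680/N$ of a nondecreasing function with values in $[0,36]$.

\smallskip\noindent
(iii) By the entropy bound, $\mathcal E$ can be split into at most $e^{36KN}$ cells, on each of which $x_n$ stays in one ball of radius $7681/N$. By the Cauchy--Schwarz inequality, the two walks fall in the same cell with probability at least $P(\mathcal E)^2e^{-36KN}$. When they do, \eqref{angle} gives $1-\rho_n\le2(7681/N)^2$. Take $N=\lceil11000/\sqrt\eps\,\rceil$.
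\end{proof}

\section{The domain of attraction of $\rho$}

In $H$ we have $W=\sum_{k\ge1}w_ke_k$, where $e_k(t)=\sqrt2\cos k\pi t$ and the $w_k$ are independent $N(0,(k\pi)^{-2})$ variables. We shall use the classical transform on which the moment calculations of \cite{erz} are based:
\begin{equation}\label{psi}
\psi(s):=Ee^{-s\|W\|^2/2}=\prod_{k\ge1}\Bigl(1+\frac s{k^2\pi^2}\Bigr)^{-1/2}=\Bigl(\frac{\sqrt s}{\sinh\sqrt s}\Bigr)^{1/2}.
\end{equation}

\begin{theorem}\label{levy}
Let $X$ be a L\'evy process that is not a constant multiple of a Wiener process. Then
\begin{equation}\label{ratio}
\lim_{r\uparrow1}\frac{P(|\rho(X,X')|>r)}{P(|\rho|>r)}=\infty .
\end{equation}
If the L\'evy measure of $X$ is non-zero, there is a constant $C_X$ such that, for small $\eps$,
\begin{equation}\label{jumptail}
P(\rho(X,X')>1-\eps)\ge\exp\{-C_X\,\eps^{-1/3}\log(1/\eps)\}.
\end{equation}
\end{theorem}

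\begin{proof}
(i) \emph{The Brownian tail.} Let $A_\eps=\{|\rho|>1-\eps\}$. Sharp asymptotics for its probability are given in \cite{pillai}, but we need a joint estimate with $\|W\|$.

Let $\Delta$ be the squared distance in $H$ from $W$ to the line spanned by $W'$. On $A_\eps$ we have $\Delta\le2\eps\|W\|^2$. Given $W'$, $\Delta$ is a Gaussian quadratic form, and by interlacing its $k$th eigenvalue is at least $((k+1)\pi)^{-2}$. Hence
\[
Ee^{-s\Delta/2}\le(1+s/\pi^2)^{1/2}\psi(s)\le Ce^{-\sqrt s/4}.
\]
Markov's inequality with $s=1/(16u^2)$ gives $P(\Delta\le u)\le Ce^{-1/(32u)}$. So for every $K>0$,
\begin{equation}\label{joint}
P(A_\eps,\ \|W\|^2\le K)\le Ce^{-1/(64K\eps)}.
\end{equation}
Also $P(\|W\|^2>K)\le Ce^{-K}$. Taking $K=\eps^{-1/2}$ gives the upper bound in
\begin{equation}\label{btail}
e^{-C/\sqrt\eps}\le P(A_\eps)\le Ce^{-1/(64\sqrt\eps)} .
\end{equation}
The lower bound follows from Theorem \ref{tail} for Gaussian steps, on letting $n\to\infty$. Comparing it with \eqref{joint} for fixed $K$, we find
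\begin{equation}\label{big}
E[\,\|W\|^2\mid A_\eps]\to\infty\qquad(\eps\downarrow0).
\end{equation}

\smallskip\noindent
(ii) \emph{Continuous processes.} A pure drift has $\rho(X,X')=1$, so we may suppose $X(t)=W(t)+bt$ with $b\ne0$. The event $A=A_\eps$ is unchanged when either path changes sign. The Cameron--Martin formula therefore gives
\begin{align*}
P(|\rho(X,X')|>1-\eps)&=e^{-b^2}E[\one_A\cosh(bW(1))\cosh(bW'(1))]\\
&\ge\tfrac12b^2e^{-b^2}E[\one_AW(1)^2].
\end{align*}
Now $W(1)=-2\sqrt2\sum_{k\text{ odd}}w_k$. The event $A$ is unchanged when any one pair $z_k=(w_k,w_k')$ changes sign, and when $W$ and $W'$ are exchanged. Hence
\[
E[\one_AW(1)^2]=8\sum_{k\text{ odd}}E[\one_Aw_k^2]=4\sum_{k\text{ odd}}E[\one_A|z_k|^2].
\]
The event is also unchanged when $z_k$ and $z_{k+1}$ are exchanged. Of these two arrangements, the one with $|z_k|\ge|z_{k+1}|$ has the larger density. So $E[\one_A|z_k|^2]$ is nonincreasing in $k$, and $E[\one_AW(1)^2]\ge4E[\one_A\|W\|^2]$. Now \eqref{ratio} follows from \eqref{big}.

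\smallskip\noindent
(iii) \emph{A small ball estimate.} Let $Y$ be a symmetric L\'evy process with $EY(1)^2\le v$, where $v\ge1$. Its characteristic exponent satisfies $0\le\Psi(y)\le vy^2/2$. We use the stochastic Fubini argument of Donati-Martin and Yor \cite{dy}. Take $W$ independent of $Y$, and let $\beta(t)=W(t)-tW(1)$. Then $\int(Y-\bar Y)\,dW=-\int\beta\,dY$. Computing the characteristic function of this variable by conditioning on each process in turn, we get
\[
Ee^{-s\|Y\|^2/2}=Ee^{-\int_0^1\Psi(\sqrt s\beta(t))\,dt}\ge Ee^{-\frac{vs}2\int_0^1\beta(t)^2dt}=\psi(vs)\ge e^{-\sqrt{vs}/2}.
\]
For $M\ge1$, the choice $s=4vM^2$ yields
\begin{equation}\label{small}
P(\|Y\|^2\le1/M)\ge e^{-vM}-e^{-2vM}\ge\tfrac12e^{-vM}.
\end{equation}

\smallskip\noindent
(iv) \emph{Processes with jumps.} After multiplying $X$ by a non-zero constant, we may suppose that jumps with size in $[1,2]$ occur at a rate $\omega>0$. Write $X=Z+J+R$ with independent terms. Here $J$ is the sum of the jumps in $[1,2]$, and $R$ is the sum of the other jumps of modulus at least $1$. Let $M$ be a large integer, and consider three independent events.

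The first is $R=R'=0$. It has a fixed positive probability.

The second is that $\|Z-Z'\|\le M^{-1/2}$ and $\|Z\|\le M/6$. Since $Z$ has bounded jumps, $\sup_{t\le1}|Z(t)|$ has exponential moments of every order \cite[Section 25]{sato}. By \eqref{small} with $Y=Z-Z'$, this event has probability at least $\frac14e^{-vM}$ for large $M$.

The third is that $J$ and $J'$ each have exactly $M$ jumps, all at times in $[1/3,2/3]$, and that corresponding times and sizes differ by at most $M^{-4}$. Partition the possible times and sizes into at most $M^{8M}$ cells of that mesh. By the Cauchy--Schwarz inequality, the event has probability at least
\[
M^{-8M}\Bigl(\frac{e^{-\omega}(\omega/3)^M}{M!}\Bigr)^2\ge e^{-CM\log M}.
\]
On it, $\|J\|\ge M/3$ by \eqref{norm}. Also $\|J-J'\|\le3/M$, because $\|h_u-h_{u'}\|^2\le|u-u'|$.

When all three events occur, $\|X\|\ge M/6$ and $\|X-X'\|\le4M^{-1/2}$. By \eqref{angle}, $1-\rho(X,X')\le1152M^{-3}$. This proves \eqref{jumptail}, and \eqref{ratio} follows from \eqref{btail}.
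\end{proof}

\begin{remark}
The upper bound in \eqref{btail} shows that the power of $\eps$ in Theorem \ref{tail} cannot be improved.
\end{remark}

We can now answer question (i).

\begin{theorem}\label{doa}
For two independent random walks with a common step law, the following are equivalent.
\begin{enumerate}[(a)]
\item $\rho_n\Rightarrow\rho$.
\item $\rho_n^2\Rightarrow\rho^2$.
\item $\displaystyle\liminf_{r\uparrow1}\ \limsup_{n\to\infty}\ \frac{P(|\rho_n|>r)}{P(|\rho|>r)}<\infty$.
\item $E\xi=0$, and $y\mapsto E[\xi^2;|\xi|\le y]$ is slowly varying at infinity.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (d) is the classical criterion for $S_n/b_n\Rightarrow N(0,1)$ with some constants $b_n>0$; see \cite[XVII.5]{feller} and \cite{ggm}. It implies $X_n/b_n\Rightarrow W$, and hence (a). Clearly (a) implies (b), and (b) implies (c).

Assume (c), and take any limit pair with $\lambda=1$. Suppose first that $\kappa>0$. With limiting probability $\kappa^2e^{-2\kappa}$, each walk has exactly one giant step. On that event $|\rho_n|\Rightarrow\rho(h_U,h_{U'})$, with $U,U'$ independent and uniform. By \eqref{angle}, $1-\rho(h_u,h_{u'})\le11|u-u'|$ for $u,u'\in[1/4,3/4]$. So
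\[
\limsup_nP(|\rho_n|>1-\eps)\ge c\eps
\]
for some $c>0$. By \eqref{btail}, this contradicts (c).

Thus $\kappa=0$, and $X_n/b_n\Rightarrow L$ along the subsequence. For $r>0$, the set of pairs of paths with $|\rho(f,g)|>r$ is open. Hence
\[
P(|\rho(L,L')|>r)\le\limsup_nP(|\rho_n|>r).
\]
By (c) and Theorem \ref{levy}, $L$ is a multiple of a Wiener process. By \eqref{mass}, its variance is $1$. This holds for every limit pair, so $S_n/b_n\Rightarrow N(0,1)$.
\end{proof}

\begin{remark}
Consider the test that rejects independence when $|\rho_n|$ exceeds a quantile of $|\rho|$. Under (d), it is asymptotically exact. For every other step law, the upper limit of its size, divided by its nominal level, tends to infinity as the level tends to zero. Exact tests based on increments are studied in \cite{bog}.
\end{remark}

\section{The other limit laws}

The \emph{correlation array} of a process $X$ is $(\rho(X^i,X^j))_{i,j\ge1}$, where the $X^i$ are independent copies of $X$. It is unchanged by every linear isometry of $H$, and most isometries pay no regard to the time axis. Nevertheless, it determines the sizes of the jumps.

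\begin{theorem}\label{rigid}
Let $X$ and $\tilde X$ be admissible processes whose correlation arrays have the same law. Put $x=X/\|X\|$ and $\tilde x=\tilde X/\|\tilde X\|$.
\begin{enumerate}[(a)]
\item The ranked sequences of absolute jump sizes of $x$ and $\tilde x$ have the same law.
\item If $X$ almost surely has a unique jump of largest modulus, then $|E\sgn a_1|=|E\sgn\tilde a_1|$, in the notation of Remark \ref{list}.
\end{enumerate}
\end{theorem}

\begin{proof}
We call an element of $H$ c\`adl\`ag if it has a c\`adl\`ag representative, which we take to have mean zero. Its jumps in $(0,1)$ are then well defined.

\smallskip\noindent
(i) \emph{An isometry.} This step is Vershik's argument for Gromov's reconstruction theorem \cite[Chapter $3\frac12$]{gromov}. Couple the two sequences of copies so that their correlation arrays are equal. Fix an outcome for which the empirical measures of $(x^i)$ and $(\tilde x^i)$ converge weakly to the laws of $x$ and $\tilde x$. The map $x^i\mapsto\tilde x^i$ extends to a linear isometry $O$ between the closed spans. Set $O=0$ on the orthogonal complement. Then $O$ and $O^*$ are contractions, and
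\begin{equation}\label{iso}
Ox\overset{d}{=}\tilde x,\qquad O^*Ox=x\quad\text{a.s.}
\end{equation}
In particular, $OX$ is almost surely c\`adl\`ag. By Remark \ref{list}, it almost surely has no jump time in a given null subset of $[0,1]$, and no pair of distinct jump times in a given null subset of $[0,1]^2$. Everything that we prove for $(X,O)$ also holds for $(\tilde X,O^*)$.

\smallskip\noindent
(ii) \emph{Every jump of $OX$ comes from a jump of $X$.} Suppose that $X$ jumps with positive probability. Resampling $U_1$ shows that $O(h_u-h_v)$ is c\`adl\`ag for almost every $(u,v)$. Fix $v$ so that
\[
k_u=O(h_u-h_v)
\]
is c\`adl\`ag for almost every $u$. For uniform $U$, only countably many times are jump times of $k_U$ with positive probability. Let $\mathcal J(u)$ be the set of the other jump times of $k_u$. Then $P(t\in\mathcal J(U))=0$ for every $t$.

Given $N\ge i$, the function $OX-a_ik_{U_i}$ is c\`adl\`ag and independent of $U_i$. It therefore has no jump in $\mathcal J(U_i)$. So the sets $\mathcal J(U_i)$ are almost surely disjoint, and on $\mathcal J(U_i)$ the jumps of $OX$ are those of $a_ik_{U_i}$. Let $\mathcal Z$ be the collection of the remaining jumps of $OX$, with their times and sizes. We claim that $\mathcal Z$ is empty.

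On the step component of $X$, we have $OX=\sum a_ik_{U_i}+(\sum a_i)Oh_v$. The last term is c\`adl\`ag and is a multiple of a fixed function. The times in $\mathcal Z$ therefore lie in a fixed countable set, and by (i) there are none.

On the L\'evy component, $X$ is a function of countably many independent ingredients. These are the coefficients of its Brownian part in the basis $(e_k)$, and its finite sets of jumps with modulus in $(1,\infty)$, $(\frac12,1]$, $(\frac14,\frac12]$, and so on. Resample one ingredient. Then $OX$ changes by a finite combination of functions $k_U$, one for each jump removed or added, plus a multiple of a fixed function. That multiple is again c\`adl\`ag.

A time in $\mathcal Z$ almost surely avoids any fixed countable set. It avoids $\mathcal J(U)$ for the old jumps by definition, and for the new jumps by independence. So each jump in $\mathcal Z$ belongs, with the same size, to the resampled collection. By symmetry, $\mathcal Z$ is almost surely unchanged. By the zero--one law it is deterministic, and by (i) it is empty.

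If $X$ is almost surely continuous, the same argument shows that $OX$ is too. We may therefore suppose that both $X$ and $\tilde X$ jump with positive probability.

\smallskip\noindent
(iii) \emph{A Lipschitz estimate.} Let $\varphi(u)\in\mathcal J(u)$ be chosen measurably for $u$ in a set $A$, and suppose that the jump of $k_u$ at $\varphi(u)$ has modulus at least $c>0$. Fix $0<\eta<c/4$.

For each $u\in A$ there are an open interval $I\ni\varphi(u)$ with rational endpoints, and rationals $y_-,y_+$, with the following property. On $I$, the function $k_u$ is within $\eta$ of $y_-$ to the left of $\varphi(u)$, and within $\eta$ of $y_+$ to the right. Partition $A$ into countably many measurable pieces according to $(I,y_-,y_+)$. If $u,u'$ lie in the same piece, then $|k_u-k_{u'}|\ge c-4\eta$ between $\varphi(u)$ and $\varphi(u')$. Hence
\[
(c-4\eta)^2|\varphi(u)-\varphi(u')|\le\|k_u-k_{u'}\|^2\le\|h_u-h_{u'}\|^2\le|u-u'| .
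\]
So $\varphi$ is Lipschitz on each piece. Writing $|\cdot|$ for Lebesgue outer measure and letting $\eta\downarrow0$, we get
\begin{equation}\label{contract}
|\varphi(A)|\le|A|/c^2 .
\end{equation}

\smallskip\noindent
(iv) \emph{The jumps correspond one to one.} Suppose that $\mathcal J(u)$ contained two points $\varphi_1(u),\varphi_2(u)$ for a set of $u$ of positive measure. By (iii), the pairs $(\varphi_1(u),\varphi_2(u))$ would lie on countably many Lipschitz curves, which form a null subset of the square. This contradicts (i) and (ii).

So $\mathcal J(u)$ has at most one point, which we call $\varphi(u)$. Let $w(u)$ be the size of the jump of $k_u$ there. Define $\tilde\varphi$ and $\tilde w$ in the same way from $O^*$.

By \eqref{iso} and (ii), each jump time $U_i$ of $X$ equals $\tilde\varphi(\varphi(U_j))$ for some $j$. Independence forces $j=i$. So $\varphi$ is defined almost everywhere, and
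\[
\tilde\varphi(\varphi(u))=u,\qquad\tilde w(\varphi(u))\,w(u)=1\qquad\text{for almost every }u .
\]
The same holds with the roles reversed. Thus $\varphi$ is a bijection between two sets of full measure, to which we restrict it. The jumps of $OX$ are exactly $(a_iw(U_i),\varphi(U_i))_{i\le N}$. Applying \eqref{contract} to both $\varphi$ and $\tilde\varphi$ gives
\begin{equation}\label{both}
\begin{aligned}
|\varphi(A)|&\le|A|/c^2&&\text{if }|w|\ge c\text{ on }A,\\
|\varphi(A)|&\ge|A|/c^2&&\text{if }|w|\le c\text{ on }A.
\end{aligned}
\end{equation}

\smallskip\noindent
(v) \emph{We have $|w|=1$ almost everywhere.} Suppose not. The range of $\varphi$ has measure one, so by \eqref{both} the sets $A=\{|w|>1\}$ and $B=\{|w|<1\}$ both have positive measure. Moreover,
\begin{equation}\label{AB}
|\varphi(A)|<|A|,\qquad|\varphi(B)|>|B| .
\end{equation}

If $N<\infty$ almost surely, condition on $N\ge1$ and pick a jump at random. Its time is uniform for $X$, and likewise for $OX$. So $\varphi$ preserves Lebesgue measure, contradicting \eqref{AB}.

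Otherwise, work on the event $N=\infty$ and count the jumps of modulus greater than $s$. The path $OX$ has at least as many in $\varphi(A)$ as $X$ has in $A$. It has at most as many in $\varphi(B)$ as $X$ has in $B$. Let $s\downarrow0$, and apply the strong law of large numbers to the jump times of each process. We get $|\varphi(A)|/|\varphi(B)|\ge|A|/|B|$, again contradicting \eqref{AB}.

Hence $x$ and $Ox$ have the same absolute jump sizes, which proves (a). For (b), the largest jump of $OX$ has sign $w(U_1)\sgn a_1$. By \eqref{iso} and Remark \ref{list}, this sign is independent of the time $\varphi(U_1)$, and hence of $U_1$. Conditioning on $U_1$ gives $E\sgn\tilde a_1=w(U_1)\,E\sgn a_1$ almost surely.
\end{proof}

\begin{theorem}\label{class}
Let $R_n^{(d)}$ be the empirical correlation matrix of $d$ independent random walks with a common step law. Then $R_n^{(d)}$ converges in law for every $d$ if and only if one of the following holds.
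\begin{enumerate}[(a)]
\item For some constants $b_n>0$, $S_n/b_n$ converges in law to a limit that is not almost surely zero.
\item $P(|\xi|>y)$ is slowly varying, and $P(\xi>y)/P(|\xi|>y)$ tends to a limit $p$ as $y\to\infty$.
\end{enumerate}
The limit is the correlation matrix of $d$ independent copies of a process $X$. In case (a), $X$ is a strictly stable L\'evy process, which may be a Wiener process or a pure drift. In case (b), $X=\pm h_U$, where $U$ is uniform and the sign is independent of $U$ and positive with probability $p$.
\end{theorem}

\begin{proof}
We use Karamata's Tauberian theorem and the monotone density theorem \cite[Section 1.7]{bgt}, and the classical description of stable domains of attraction \cite[XVII.5]{feller}.

\smallskip\noindent
(i) \emph{The sign of the largest step.} Put $G(y)=P(|\xi|>y)$ and $Q(v)=\inf\{y\ge0:G(y)\le v\}$. Realize $|\xi_i|$ as $Q(\Theta_i)$ with $\Theta_i$ uniform, and let $g(v)=P(\xi_i>0\mid\Theta_i=v)$. Among the first $n$ steps, the one with the smallest $\Theta_i$ is positive with probability
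\[
p_n=n\int_0^1g(v)(1-v)^{n-1}\,dv,\qquad\text{and}\qquad|p_{n+1}-p_n|\le\frac1{n+1}.
\]
By Karamata's theorem, $p_n\to p$ if and only if $v^{-1}\int_0^vg\to p$ as $v\downarrow0$. Now $\int_0^{G(y)}g=P(\xi>y)$. If $G$ is regularly varying, then $G(y-)/G(y)\to1$, and so
\begin{equation}\label{balance}
p_n\to p\quad\Longleftrightarrow\quad P(\xi>y)/G(y)\to p .
\end{equation}

\smallskip\noindent
(ii) \emph{Sufficiency.} In case (a), $X_n/b_n$ converges in $D$ to a non-zero strictly stable process, which is almost surely non-constant. In case (b), Darling's theorem \cite{darling} states that $\sum_{i\le n}|\xi_i|/\max_{i\le n}|\xi_i|\to1$ in probability. The position of the largest step is uniform and independent of its sign, so \eqref{balance} gives the stated limit.

\smallskip\noindent
(iii) \emph{A dichotomy.} Suppose from now on that all the matrices converge. The admissible processes that arise as limits in Proposition \ref{compact} then have correlation arrays with one and the same law. By Theorem \ref{rigid}, they all have the same probability $q$ of being continuous.

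If $q>0$, the construction in that proposition must end with an almost surely non-constant $L$, and then $q=e^{-\kappa-\Pi(\R)}$. The walks of length $\lfloor n/2\rfloor$ have a limit of the same kind, with $\kappa$ and $\Pi$ halved. So $q=\sqrt q$. Hence $q$ is $0$ or $1$.

\smallskip\noindent
(iv) \emph{The case $q=1$.} Take $\lambda=1$. Every limit pair has $\nu=\sigma^2\delta_0$, since any other mass would produce jumps. Thus $L(t)=\sigma W(t)+\gamma t$.

Suppose that $\sigma>0$ for some limit pair. For each $T\in(0,1]$, the walks of length $\lfloor Tn\rfloor$ show that the limit of $\rho_n$ has the law of the correlation of two copies of $\sigma W(t)+\gamma\sqrt T\,t$. Letting $T\downarrow0$, we find $\rho_n\Rightarrow\rho$. Theorem \ref{doa} then gives (a).

Otherwise $|\gamma_n|\to1$, and $S_n/b_n-\gamma_n\to0$ in probability. Since $b_n\to\infty$, the sums $S_n$ and $S_{n+1}$ have the same sign with probability tending to one. The sign of $\gamma_n$ is therefore eventually constant, and again (a) holds.

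\smallskip\noindent
(v) \emph{The case $q=0$: regular variation.} Bounded steps satisfy (a), so assume $G>0$ everywhere. Ranked jump sizes are continuous functions on $D$. By Theorem \ref{rigid}(a), the ratio of the second largest to the largest of $|\xi_1|,\dots,|\xi_n|$ therefore converges in law. For $z>1$, the probability that this ratio is less than $1/z$ is
\[
n(n-1)\int_0^1G(zQ(v))(1-v)^{n-2}\,dv .
\]
It tends to a limit $c(z)$ for all but countably many $z$. The function $G(zQ(v))$ is nondecreasing in $v$, so the Tauberian and monotone density theorems give $G(zQ(v))/v\to c(z)$ as $v\downarrow0$. Since $Q(G(y))\le y\le Q(v)$ whenever $v<G(y)$, we deduce
\[
G(zy)/G(y)\to c(z)\qquad(y\to\infty).
\]
Hence either $G$ is rapidly varying, or it is regularly varying with $c(z)=z^{-\alpha}$ for some $\alpha\ge0$.

If $G$ is rapidly varying or $\alpha\ge2$, the truncated second moment is slowly varying. Then (a) holds, by the central limit theorem if $E\xi=0$ and by the law of large numbers otherwise. So let $\alpha<2$.

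As $c(1+)=1$, every limit process has a unique largest jump almost surely. By Theorem \ref{rigid}(b), $|2p_n-1|$ converges. Since $p_{n+1}-p_n\to0$, the sequence $p_n$ converges to some $p$, and \eqref{balance} shows that the tails are balanced.

If $\alpha=0$, this is (b). If $0<\alpha<1$, then $\xi$ is attracted to a stable law without centering, so (a) holds. If $1<\alpha<2$, the same is true when $E\xi=0$, and the law of large numbers gives (a) when $E\xi\ne0$.

\smallskip\noindent
(vi) \emph{The case $q=0$, $\alpha=1$.} Now choose $b_n$ with $nG(b_n)\to1$, and put
\[
m_n=nE[\xi;|\xi|\le b_n]/b_n .
\]
The process $X_n(t)/b_n-m_nt$ converges to a $1$-stable process $Z$. If $|m_n|\to\infty$ along a subsequence, the normalized limit would be a straight line, contrary to $q=0$. So $(m_n)$ is bounded. Regular variation then gives
\[
m_{n+1}-m_n\to0,\qquad m_{2n}-m_n\to(2p-1)\log2 .
\]
Boundedness forces $p=1/2$, so $Z$ is a symmetric Cauchy process.

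Each limit point $c$ of $(m_n)$ gives a limit process $X(t)=Z(t)+ct$. Let $V^2$ be the sum of its squared jumps. By the symmetry of $Z$,
\[
E\frac{\|X\|^2}{V^2}=E\frac{\|Z\|^2}{V^2}+\frac{c^2}{12}\,E\frac1{V^2}.
\]
The first term on the right is at most $1/4$, as one sees by averaging over the signs of the jumps. Also $0<EV^{-2}<\infty$, because the largest jump has modulus below $y$ with probability $e^{-1/y}$. By Theorem \ref{rigid}(a), the left side is the same for all limit points. Hence $m_n^2$ converges. Since $m_{n+1}-m_n\to0$, so does $m_n$, and (a) follows.
\end{proof}

\begin{remark}
Theorem \ref{doa} needs only two walks, whereas the necessity in Theorem \ref{class} uses every $d$. We have not proved that convergence for $d=2$ suffices when the limit is different from $\rho$. Nor have we proved Theorem \ref{doa} for two walks with different step laws.
\end{remark}

\section{Examples}

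\subsection{Slowly varying tails}
In case (b) of Theorem \ref{class}, Yule's problem has an elementary solution. For $u<v$ we have $\ip{h_u}{h_v}=u(1-v)$, and so
\[
\rho(h_u,h_v)^2=\frac{u(1-v)}{v(1-u)}.
\]
Let $\rho_*$ be the limit of $\rho_n$. Integrating over $u$ and $v$ gives, for $0<t<1$,
\[
P(\rho_*^2\le t)=\frac{2t\,(t-1-\log t)}{(1-t)^2},\qquad E\rho_*^2=\frac{\pi^2}3-3=0.289868\ldots
\]
The sign of $\rho_*$ is independent of its modulus, and is positive with probability $p^2+(1-p)^2$. Even for these extremely heavy tails, the second moment is not far from the Brownian value $0.240522$.

\subsection{Two walks of infinite variance}
Let $\xi$ be symmetric with $P(|\xi|>y)=y^{-2}$ for $y\ge1$. Its truncated second moment is $2\log y$, so the moments tabulated in \cite{erz} are the limiting moments of $\rho_n$.

Now let $P(\xi=2^k)=P(\xi=-2^k)=2^{-k-1}$ for $k\ge1$, the symmetric St.\ Petersburg law. Neither case of Theorem \ref{class} applies, so for all large $d$ the matrix $R_n^{(d)}$ has no limit law. Theorems \ref{var} and \ref{tail} show that its off-diagonal entries are nonsense correlations all the same.

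\begin{thebibliography}{99}

\bibitem{bgt} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{bog} E.~Boguslavskaya. Testing independence from one pair of paths. arXiv:2612.50788.

\bibitem{cg} G.~P. Chistyakov and F.~G\"otze. Limit distributions of Studentized means. \emph{The Annals of Probability}, 32:28--77, 2004.

\bibitem{darling} D.~A. Darling. The influence of the maximum term in the addition of independent random variables. \emph{Transactions of the American Mathematical Society}, 73:95--107, 1952.

\bibitem{dy} C.~Donati-Martin and M.~Yor. On some examples of quadratic functionals of Brownian motion. \emph{Advances in Applied Probability}, 25:570--584, 1993.

\bibitem{ehv} P.~A. Ernst, D.~Huang, and F.~G. Viens. Yule's ``nonsense correlation'' for Gaussian random walks. \emph{Stochastic Processes and their Applications}, 162:423--455, 2023.

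\bibitem{erz} P.~A. Ernst, L.~C.~G. Rogers, and Q.~Zhou. Yule's ``nonsense correlation'' solved: Part II. arXiv:1909.02546. Published as Yule's ``nonsense correlation'': moments and density, \emph{Bernoulli}, 2025.

\bibitem{esw} P.~A. Ernst, L.~A. Shepp, and A.~J. Wyner. Yule's ``nonsense correlation'' solved! \emph{The Annals of Statistics}, 45:1789--1809, 2017.

\bibitem{feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Volume II, second edition. Wiley, 1971.

\bibitem{ggm} E.~Gin\'e, F.~G\"otze, and D.~M. Mason. When is the Student $t$-statistic asymptotically standard normal? \emph{The Annals of Probability}, 25:1514--1531, 1997.

\bibitem{gromov} M.~Gromov. \emph{Metric Structures for Riemannian and Non-Riemannian Spaces}. Birkh\"auser, 1999.

\bibitem{harris} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56:13--20, 1960.

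\bibitem{kall} O.~Kallenberg. \emph{Foundations of Modern Probability}, second edition. Springer, 2002.

\bibitem{lmrs} B.~F. Logan, C.~L. Mallows, S.~O. Rice, and L.~A. Shepp. Limit distributions of self-normalized sums. \emph{The Annals of Probability}, 1:788--809, 1973.

\bibitem{ms} S.~J. Montgomery-Smith. Comparison of sums of independent identically distributed random vectors. \emph{Probability and Mathematical Statistics}, 14:281--285, 1993.

\bibitem{phil} P.~C.~B. Phillips. Understanding spurious regressions in econometrics. \emph{Journal of Econometrics}, 33:311--340, 1986.

\bibitem{pillai} U.~Pillai. Exact laws of Yule's nonsense correlation for two and three random walks. arXiv:2612.27038.

\bibitem{sato} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{szarek} S.~J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Mathematica}, 58:197--208, 1976.

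\bibitem{tsay} W.-J. Tsay. Spurious regression between I(1) processes with infinite variance errors. \emph{Econometric Theory}, 15:622--628, 1999.

\bibitem{vw} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{xz} Z.~Xie and L.~Zhu. Nonsense rank correlations between independent random walks. arXiv:2611.20572.

\bibitem{yule} G.~U. Yule. Why do we sometimes get nonsense-correlations between time-series? \emph{Journal of the Royal Statistical Society}, 89:1--63, 1926.

\end{thebibliography}
\end{document}
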